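# A counting proof of the local search bound for the capacitated max-k-cut problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu & Zhu (2014) bounded the worst case ratio of swap local search for the capacitated max-k-cut problem. We prove their theorem by counting, for a single edge, the swaps that move it into or out of the cut. For nonnegative weights and $k\ge2$ nonempty parts, the count shows that a local optimum cuts at least $\frac{n-s}{n-1}$ of the total weight, where $n$ is the number of vertices and $s$ is the size of the largest part. This fraction is never smaller than their ratio.

**Keywords:** Double counting; local search; max-k-cut problem.

## INTRODUCTION

In the capacitated max-k-cut problem, the $n$ vertices of a weighted graph are to be placed in $k$ parts of limited capacities, with as much edge weight as possible running between parts. Gaur & Krishnamurti (2005) obtained the ratio $1-\frac1k$ by local search when the parts have equal sizes. Gaur *et al.* (2008) considered unequal capacities, but their algorithm can run forever (Gaur *et al.*, 2011).

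Wu & Zhu (2014) restored termination by accepting a swap exactly when it increases the cut. Their main theorem gives the ratio
$$\frac{t(k-1)}{2(s-1)+t(k-1)},$$
where $t$ and $s$ are the smallest and largest part sizes. Related algorithms were studied by Zhu & Guo (2010) and, on hypergraphs, by Samei & Solis-Oba (2018), whose ratio for the capacitated problem is, as we recall it, $1-\frac sn$. The full texts of these two preprints were not available to us, so our comparison of proofs is with Wu & Zhu (2014).

Their proof expands the gain of a swap into weighted degrees. It sums the resulting inequality over one part, then over a second part, then over all pairs of parts, and finally estimates the double sums. In this note we follow one edge at a time. Two direct counts then give the bound in a single inequality, with no formula for the gain and no weights attached to parts or pairs of parts.

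The method has earlier sources. Grover (1992) bounded local optima by averaging over a neighborhood, for graph bisection among other problems. Evaluating such an average edge by edge is the *component model* of elementary landscapes; see Whitley *et al.* (2014), who apply it to bisection and coloring. In that model all cut edges behave alike, as do all uncut edges, and the result is an identity. This uniformity fails in general for unequal parts. We observe that one-sided bounds on the two counts are all that the theorem needs.

## LOCAL SEARCH ALGORITHM

Let $G=(V,E)$ be a loopless graph on $n$ vertices, with edge weights $w(u,v)\ge0$ of total $W$. Put $w(u,v)=0$ for non-edges. Let $2\le k\le n$, and let $S_1,\dots,S_k$ be positive integer capacities with sum at least $n$. A partition $V_1,\dots,V_k$ of $V$ is *feasible* if $|V_i|\le S_i$ for all $i$.

An edge is *cut* if its ends lie in different parts, and $ALG$ denotes the total weight of the cut edges in the current partition. A *swap* exchanges an unordered pair of vertices lying in different parts. Its *gain* is the resulting change in $ALG$. The algorithm of Wu & Zhu (2014) is as follows.

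**Initialization.** Take any feasible partition into $k$ nonempty parts.

**Iterative step.** While some swap has positive gain, perform one such swap.

**Termination.** Return the partition once no swap has positive gain.

Swaps preserve the size of every part, and hence feasibility.

**Remark 1.** Write $w_{uA}=\sum_{x\in A}w(u,x)$. Swapping $u\in V_i$ with $v\in V_l$ adds weight $w_{uV_i}+w_{vV_l}$ to the cut and removes weight $w_{uV_l}+w_{vV_i}-2w(u,v)$. Positive gain is therefore exactly test (1) of Wu & Zhu (2014). We need these expressions only for running times.

**Theorem 1** (Wu & Zhu, 2014). For integer weights, the algorithm performs at most $W$ swaps. Each search for a swap, even for one of largest gain, can be done in $O(n^2)$ arithmetic operations.

**Proof.** Every swap performed increases the integer $ALG\in[0,W]$. All the numbers $w_{uV_i}$, and then all the gains, can be tabulated in $O(n^2)$ operations by Remark 1. ∎

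## WORST CASE BOUND

Let $OPT$ be the largest cut weight of a feasible partition, so that $OPT\le W$. Let $t=\min_i|V_i|$ and $s=\max_i|V_i|$. These sizes are the same for the initial and the returned partitions, so the following statement contains Theorem 2 of Wu & Zhu (2014).

**Theorem 2.** Suppose that the weights are nonnegative. If a partition into $k\ge2$ nonempty parts has no swap of positive gain, then
$$ALG\ \ge\ \frac{n-s}{n-1}\,W\ \ge\ \frac{t(k-1)}{2(s-1)+t(k-1)}\,OPT.$$

**Proof.** Consider all possible swaps, each applied separately to the given partition.

An uncut edge inside $V_i$ enters the cut exactly when one of its two ends is swapped with a vertex outside $V_i$. The number of such swaps is $2(n-|V_i|)\ge 2(n-s)$.

A cut edge between $V_i$ and $V_l$ leaves the cut exactly when one end stays in place and the other is swapped with a third vertex from the stationary end's part. The number of such swaps is $(|V_i|-1)+(|V_l|-1)\le 2(s-1)$.

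The uncut edges weigh $W-ALG$ and the cut edges weigh $ALG$, so
$$\text{sum of all gains}\ \ge\ 2(n-s)(W-ALG)-2(s-1)ALG\ =\ 2\big[(n-s)W-(n-1)ALG\big].\tag{1}$$
No gain is positive, which proves the first inequality.

The second follows from $W\ge OPT$ and $\frac{n-s}{n-1}=\big(1+\frac{s-1}{n-s}\big)^{-1}$, because $n-s\ge t(k-1)$ and $s-1\le2(s-1)$. ∎

**Remark 2.** The last line shows that the factor 2 in the denominator is unnecessary. In Wu & Zhu (2014) it arises because a factor is dropped between their inequalities (4) and (5). Their (4) is equivalent to the statement that the sum of all gains is nonpositive, so the sharper bound can also be extracted from their calculation. What the count saves is the calculation itself.

Both of their corollaries follow in sharper form.

**Corollary 1.** If $S=\max_i S_i$, the returned partition satisfies
$$ALG\ge\frac{k-1}{(S-1)+(k-1)}\,OPT.$$

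**Proof.** Use $\frac{s-1}{n-s}\le\frac{S-1}{k-1}$ in the first inequality of Theorem 2. ∎

**Corollary 2.** If all $k$ parts have the same size, the returned partition satisfies
$$ALG\ge\Big(1-\frac1k\Big)\frac{n}{n-1}\,W\ge\Big(1-\frac1k\Big)OPT.$$

**Proof.** Put $s=n/k$ in Theorem 2. ∎

This recovers the ratio of Gaur & Krishnamurti (2005). The coefficient of $W$ in Corollary 2 is best possible, since every partition of the unweighted complete graph into equal parts attains it.

To obtain polynomial running time, Wu & Zhu (2014) appeal to Orlin *et al.* (2004) and lose a factor $1-\epsilon$. Inequality (1) holds for every partition, so the standard geometric convergence argument for greedy local search (compare Grover, 1992) avoids that loss.

**Corollary 3.** Suppose that the weights are nonnegative integers, that $W\ge1$, and that the algorithm always chooses a swap of largest gain. Then the bounds of Theorem 2 hold after at most $T=\lceil\frac n4\ln(nW)\rceil$ swaps, and hence within $O(n^3\log(nW))$ arithmetic operations. The partition reached at that point need not be a local optimum.

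**Proof.** Let $D=(n-s)W-(n-1)ALG$. This integer is initially less than $nW$ and never increases, and we need $D\le0$. There are at most $n(n-1)/2$ swaps, so while $D>0$, inequality (1) provides one of gain at least $\frac{4D}{n(n-1)}$. The next value of $D$ is then at most $(1-\frac4n)D\le e^{-4/n}D$. If $D$ were still positive after $T$ swaps, we would have $0<D<nWe^{-4T/n}\le1$, which is impossible for an integer. Theorem 1 gives the operation count. ∎
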